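\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\C}{\mathsf{C}}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}}

\begin{document}

\title{How Much Early Effort Can a Budget Guarantee?\\
{\LARGE\it -- Prior-Free Timeliness Sensitive Contests for Crowdsensing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowdsensing requester has a hard budget $B$ and prefers early efforts. Risk-neutral contributors with linear costs join at random times and may not know who came before them. We determine what a contest can guarantee when it uses neither the joining time distribution nor the requester's time weights. Suppose that contributors of marginal cost at most $c$ join independently or as a Poisson stream, that other users contribute arbitrarily, and that efforts do not anticipate future arrivals. A contest guarantees a curve $g$ if the expected effort by every deadline is at least $g(c)$ times the probability that one of these contributors has joined. Among all contests whose rewards are upper semicontinuous in own effort, $g$ can be guaranteed if and only if it lies below a convex nonincreasing function of area at most $B$. A declining piece rate attains every such curve. For costs in $[1,h]$, the largest guaranteed fraction of $B/c$ is $1/2$ at $h=1$ and $1/(3+\ln(h/4))$ for $h\ge4$. In particular, with a common known cost, one quadratic rule earns half of the full-information optimum for all independent arrival laws and all nonincreasing weights. The optimality of $1/2$ uses the other users' contributions. Without them, we prove an upper bound of $1/(1+\ln2)$ for contests that pay on arrival. For $N$ unit-cost contributors with arbitrarily correlated joining times, the best fraction is $(1+o(1))/\ln N$.
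\end{abstract}

\section{Introduction}

Reports on parking, traffic and air quality lose value quickly. The mobile users who supply them pass a sensing site at times set by their daily routines. A requester cannot change these times, but he can influence how hard a user works once there. The user must often decide without knowing how many others have already done the task, for example when measurements are timestamped on the phone and uploaded later.

Tullock contests are a standard way to divide a sensing budget \cite{Yang,Luo}. Xu, Zhou, Mao, Chen and Li \cite{Xu} added joining times to this model and asked whether a fixed budget can draw more effort from early contributors. They proposed the earliest-$n$ and termination time strategies, for both a closed population and an open Poisson stream. The parameters of these strategies are computed from the joining time distribution and the requester's time weights. Their paper also notes the difficulty of finding an optimal mechanism when the shape of the reward function is free.

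A requester who launches a new task rarely knows the joining time distribution. He may not know the contributors' costs, and some users will contribute for reasons outside his model. This leads to the question studied here: \emph{over all reward functions, how much timely effort can a budget guarantee without a model of the crowd?}

We answer it exactly, for independent arrivals and in the presence of such unmodelled users. The optimal contests pay for each unit of effort at a price that falls with the total effort collected before it. With unit costs, the price is
\begin{equation}\label{eq:linear}
\rho(s)=2(1-s/B)_+ ,
\end{equation}
where $s$ is that total and $y_+=\max\{y,0\}$. A contributor need not know $s$. Whatever he believes, his best response brings the expected total to at least $B/2$.

The main results are as follows.
\begin{itemize}
\item For independent or Poisson arrivals with arbitrary non-anticipating background contributions, we characterize all attainable guarantees (Theorems \ref{th:suff} and \ref{th:main}). The converse covers all contests with upper semicontinuous rewards, including those that use timestamps, ranks and later efforts. We then find the optimal contest for every cost range (Theorem \ref{th:range}).

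\item In the Bayesian game of \cite{Xu}, with unit costs and no background, rule \eqref{eq:linear} has a unique equilibrium, in which each contributor's effort is nonincreasing in his joining time. It earns half of the full-information optimum, even with private limits on effort (Theorems \ref{th:bne} and \ref{th:half}). In this narrower model we do not find the exact optimal ratio. For contests that pay on arrival, we place it between $0.5$ and $0.591$.

\item Independence cannot be dropped. For $N$ unit-cost contributors with arbitrarily correlated joining times, the optimal ratio is $(1+o(1))/\ln N$ (Theorem \ref{th:corr}).

\item In the open system with i.i.d.\ private costs in $[1,h]$, our contest competes with a requester who knows the distributions and observes each cost on arrival. Its ratio is asymptotically optimal as $h$ grows (Theorem \ref{th:open}).
\end{itemize}

Section II gives the model and Section III the characterization. Section IV studies the Bayesian game, and Section V the open system with private costs. Section VI compares guarantees, Section VII discusses related work, and Section VIII concludes. Proofs are in the Appendix.

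\section{System Model}

This section defines contests, arrivals and guarantees.

\subsection{Motivation and Basic Model}

A task is released at time $0$. Contributor $i$ has an exogenous joining time $t_i\in[0,\infty]$, where $\infty$ means that he never joins, and a marginal cost $c_i>0$. Almost surely, finitely many contributors join and they do so at distinct times. On joining, $i$ chooses an effort $e_i\ge0$. He is risk neutral, with payoff $r_i-c_ie_i$ when his reward is $r_i$.

\begin{definition}\emph{(Contest)}
A contest is a Borel rule that assigns rewards $r_i\ge0$ with $\sum_i r_i\le B$ to every finite set of pairs $(t_i,e_i)$ with distinct times. Each $r_i$ is upper semicontinuous in $e_i$. The contest is \emph{online} if $r_i$ does not depend on the pairs later than $t_i$.
\end{definition}

Upper semicontinuity ensures that a lone contributor has a best response. It allows effort thresholds, and it allows the Tullock contests of \cite{Xu} with a positive nature effort $e_0$ and maximum rewards $b(t)\le B$.

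The requester's utility is
\[
\U=\sum\nolimits_i w(t_i)e_i ,
\]
where the weight $w$ is bounded, nonnegative and nonincreasing, with $w(\infty)=0$. Let $S(t)$ be the total effort up to and including time $t$, and let $m(t)=\E[S(t)]$.

\subsection{Joining Times and Information}

\emph{Regular} contributors best respond given their information, which includes their own joining time and cost. They arrive in one of two ways.
\begin{itemize}
\item \emph{Closed system:} there are $N$ of them, with independent joining times of arbitrary laws $F_1,\dots,F_N$.
\item \emph{Open system:} they form a Poisson process with an integrable rate $\lambda(t)$.
\end{itemize}
Let $T_1$ be the first joining time of a regular contributor.

There may also be \emph{background} contributors, with arbitrary random times and efforts. They represent users whose costs or motives the requester has not modelled. Their efforts count in $S$ and $\U$, and the contest pays them by the same rule.

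\begin{assumption}\label{as:na}\emph{(No Anticipation)}
In the closed system,
\[
\E[S(t^-)\mid t_i=t]=\E[S(t^-)\mid t_i\ge t]
\]
for every regular $i$ and $F_i$-almost every finite $t$. In the open system, the expectation of $S(t^-)$, given a regular arrival at $t$ and its cost, is $m(t^-)$.
\end{assumption}

This is a form of the lack-of-anticipation condition of queueing theory \cite{Wolff}. It permits contributors to see nothing about the past, all of it, or noisy signals of it. The complete information game of \cite{Xu} is covered by conditioning on the joining times, since deterministic times satisfy the assumption.

\subsection{Guarantees and Benchmark}

\begin{definition}\label{def:g}\emph{(Guarantee Curve)}
A contest guarantees $g:(0,\infty)\to[0,\infty)$ if
\begin{equation}\label{eq:guarantee}
\E[\U]\ \ge\ g(c)\,\E[w(T_1)]
\end{equation}
for every $c>0$, every weight $w$, and every closed or open system that satisfies Assumption \ref{as:na} and whose regular contributors have costs at most $c$ and best respond.
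\end{definition}

Our benchmark is a requester who knows all times and costs in advance and buys effort from the regular contributors at cost:
\begin{equation}\label{eq:opt}
\OPT=\E\Big[\max\Big\{\sum_i w(t_i)a_i:\ a_i\ge0,\ \sum_i c_ia_i\le B\Big\}\Big].
\end{equation}
With a common cost $c$, this equals $(B/c)\,\E[w(T_1)]$. Without background, no equilibrium of any contest exceeds $\OPT$, because each contributor's expected reward must cover his cost.

\subsection{Comparison with Existing Models}

\begin{itemize}
\item \textbf{Knowledge.} The strategies of \cite{Xu} are tuned to the arrival law and to $w$. Here one contest must serve all of them.
\item \textbf{Reward Function.} The works \cite{Yang,Luo,Xu} optimize within Tullock families. We impose no functional form.
\item \textbf{Budget.} In \cite{Xu} the budget is met in expectation under the known law. Every fixed profile is a possible background, so staying within budget in expectation in all our systems is the same as our hard constraint.
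\end{itemize}

\section{Prior-Free Timeliness Sensitive Contests}

We first construct a family of online contests, and then show that no other contest guarantees more.

\subsection{Incremental Contests}

A \emph{price schedule} is a convex nonincreasing function $\rho:(0,\infty)\to[0,\infty)$ with $\int_0^\infty\rho\le B$. Put $\rho(0)=\rho(0^+)$, which may be infinite.

\medskip
\noindent\fbox{\begin{minipage}{0.95\linewidth}
\textsc{Incremental Contest:} contributor $i$ receives
\[
r_i=\int_{S(t_i^-)}^{S(t_i^-)+e_i}\rho(s)\,ds .
\]
\end{minipage}}
\medskip

The integration intervals do not overlap, so the budget is respected. Define the inverse schedule by
\[
G(c)=\sup\{s>0:\rho(s)\ge c\},\qquad \sup\emptyset=0 .
\]
A price schedule is strictly decreasing wherever it is positive. Hence, for $s\ge0$ and $c>0$,
\begin{equation}\label{eq:inverse}
\rho(s)\le c\iff s\ge G(c).
\end{equation}
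The epigraphs of $\rho$ and $G$ are thus reflections of each other. In particular, $G$ is convex and nonincreasing and $\int G=\int\rho$. By symmetry, every nonnegative convex nonincreasing function of area at most $B$ is an inverse schedule.

\begin{lemma}\label{le:br}\emph{(Best Response)}
Suppose a contributor of cost $c$ regards the earlier total as a random variable $S$. In an incremental contest, each of his best responses $e$ satisfies
\[
\E[\rho(S+e)]\le c\quad\text{and}\quad \E[S]+e\ge G(c).
\]
\end{lemma}
\noindent\textbf{Proof:} See Appendix A. \done

\begin{theorem}\label{th:suff}\emph{(Guarantee of Incremental Contests)}
Every incremental contest guarantees its inverse schedule $G$.
\end{theorem}
\noindent\textbf{Proof:} See Appendix B. \done

\noindent\textbf{Remark 1:} The contest uses only the order of the timestamps. With the others' efforts fixed, a user gains nothing by delaying his effort or splitting it among several identities, because the price never rises.

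\subsection{All Attainable Guarantees}

\begin{theorem}\label{th:main}\emph{(Characterization)}
For $g:(0,\infty)\to[0,\infty)$, the following are equivalent.
\begin{itemize}
\item[(i)] Some contest guarantees $g$.
\item[(ii)] There is a convex nonincreasing $G\ge g$ with $\int_0^\infty G(c)\,dc\le B$.
\item[(iii)] Some incremental contest guarantees $g$.
\end{itemize}
For online contests, (ii) follows even if \eqref{eq:guarantee} is required only for constant weights, one regular contributor, and \emph{rational backgrounds}. These consist of users who have linear costs, observe all earlier contributions and best respond. Their presence and costs may be correlated with one another.
\end{theorem}
\noindent\textbf{Proof:} See Appendix C. \done

The converse extracts a price schedule from an arbitrary contest. For each $s$, consider the least favorable belief under which the earlier effort has mean at most $s$, and record the best reward per unit of effort under that belief. This price is convex in $s$ because beliefs can be mixed. A minimax argument then produces a single random profile that collects these prices one after another, so their integral is at most $B$.

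\noindent\textbf{Remark 2:} The guarantees that cannot be improved are exactly the convex nonincreasing curves of area $B$. One example is $\rho(s)=Be_0/(e_0+s)^2$, with $G(c)=(\sqrt{Be_0/c}-e_0)_+$. For total effort $s$ it pays out $Bs/(e_0+s)$, as does the Tullock contest with a nature player. Dividing that payout by increments, in joining order, therefore gives an undominated guarantee.

\subsection{Optimal Contest for a Cost Range}

Suppose that the regular contributors' costs lie in $[1,h]$. At cost $c$ the budget can buy $B/c$ units, and we ask what fraction of this can be guaranteed. Define
\[
A(h)=\begin{cases}
(1+h)^2/(2h), & 1\le h\le3,\\
4-4/h, & 3\le h\le4,\\
3+\ln(h/4), & h\ge4 .
\end{cases}
\]
Define also a curve $\Gamma_h$ as follows.
\begin{itemize}
\item For $h\le3$, let $\Gamma_h(c)=(1+h-c)_+/h$.
\item For $3\le h\le4$, let $\Gamma_h$ interpolate linearly between $(0,2-2/h)$, $(2,2/h)$ and $(2h-2,0)$, and vanish afterwards.
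\item For $h\ge4$, let $\Gamma_h(c)$ equal $(3-c)/2$ on $(0,2]$, $1/c$ on $[2,h/2]$, and $(3h-2c)_+/h^2$ afterwards.
\end{itemize}

\begin{theorem}\label{th:range}\emph{(Optimal Fraction)}
The largest $\alpha$ for which a contest guarantees the curve $(\alpha B/c)\mathbf 1\{1\le c\le h\}$ is $1/A(h)$. It is attained by the incremental contest $\C_h$ with inverse schedule $B\Gamma_h/A(h)$.
\end{theorem}
\noindent\textbf{Proof:} See Appendix D. \done

The contest $\C_1$ has the linear price \eqref{eq:linear}, and hence a quadratic payout. Its fraction is $1/2$.

\section{Bayesian Game with Private Joining Times}

We now remove the background and adopt the information structure of \cite{Xu}, in which each contributor knows only his own type and the type distributions. We also allow a private capacity $\kappa_i\in(0,\infty]$. It adds the constraint $e_i\le\kappa_i$ to the game and the constraint $a_i\le\kappa_i$ to \eqref{eq:opt}.

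In the closed system, the types $(t_i,c_i,\kappa_i)$ are independent across contributors. In the open system, they form a Poisson process and all contributors use the same strategy. We call this the \emph{Bayesian game}. The case $c_i=1$, $\kappa_i=\infty$ is the setting of \cite{Xu}. Capacities are used only in Theorems \ref{th:bne} and \ref{th:half}.

\subsection{Stage-II: Contributors' Equilibrium}

\begin{theorem}\label{th:bne}\emph{(Existence, Uniqueness and Monotonicity)}
With costs in $[1,h]$, the Bayesian game under $\C_h$ has a Bayesian Nash equilibrium that is unique up to null sets. It is pure. For a given cost and capacity, each contributor's effort is nonincreasing in his joining time.
\end{theorem}
\noindent\textbf{Proof:} See Appendix E. \done

\subsection{Stage-I: Requester's Utility}

\begin{theorem}\label{th:half}\emph{(Ratio to the Full-Information Optimum)}
The following hold in the Bayesian game.
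\begin{itemize}
\item[(a)] With unit costs, $\C_1$ yields $\E[\U]\ge\OPT/2$ for every $w$.
\item[(b)] With costs in $[1,h]$, $\C_h$ yields $\E[\U]\ge\OPT/(2A(h))$ for every $w$.
\item[(c)] Suppose an online contest yields at least $\alpha\,\OPT$ in every equilibrium of every closed system with at most two contributors, unit costs, unlimited capacities and constant weight. Then $\alpha\le1/(1+\ln2)<0.591$.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof:} See Appendix F. \done

\noindent\textbf{Remark 3:} If costs are one and all capacities equal $B/n$, the optimum buys full effort from the earliest $n$ contributors. The contest $\C_1$ obtains half of this without knowing $n$.

\subsection{Correlated Joining Times}

Correlation can make a contributor expect a crowd even though, in most realizations, only one person joins. Every contest then loses a logarithmic factor.

\begin{theorem}\label{th:corr}\emph{(Arbitrary Correlation)}
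Consider $N\ge3$ unit-cost contributors with an arbitrary joint law of joining times, arbitrary information and no background. With $h=N\ln N$, every equilibrium of $\C_h$ satisfies, for every $w$,
\[
\E[\U]\ge\frac{1-1/\ln N}{A(h)}\,\OPT=\frac{1-o(1)}{\ln N}\,\OPT .
\]
Conversely, every contest has such a system in which no equilibrium yields more than $(1+o(1))\OPT/\ln N$. The $o(1)$ term depends only on $N$.
\end{theorem}
\noindent\textbf{Proof:} See Appendix G. \done

\section{Open Crowdsensing System with Private Costs}

Consider an open system in which the costs are i.i.d.\ in $[1,h]$ and independent of the joining times. Let $\OPT_{\rm on}$ be the best expected utility of an \emph{informed online requester}. He knows $\lambda$, $w$ and the cost distribution, sees each regular contributor's cost on arrival, and decides irrevocably how much effort to buy at that cost. Against this benchmark, the extra factor $2$ in Theorem \ref{th:half}(b) disappears.

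\begin{theorem}\label{th:open}\emph{(Ratio to the Informed Online Requester)}
In every such system that satisfies Assumption \ref{as:na}, best responses to $\C_h$ yield
\[
\E[\U]\ge\OPT_{\rm on}/A(h)\quad\text{for every }w .
\]
Conversely, suppose a contest has an equilibrium yielding at least $\alpha\,\OPT_{\rm on}$ in every such Bayesian game with constant weight. Then $\alpha\le1/(1+\ln h)$.
\end{theorem}
\noindent\textbf{Proof:} See Appendix H. \done

\noindent\textbf{Remark 4:} By Lemma \ref{le:br}, the expected total effort grows at rate at least $\lambda\,\E[(G(c)-m)_+]$. With equality, this is the Bellman equation for stopping a Poisson stream of offers $G(c)$ \cite{Elfving}, with time reversed. The contributors' best responses thus carry out the dynamic program that the requester lacks the data to solve.

\section{Performance Evaluation}

We compare worst-case ratios in closed form. Consider a Tullock contest from \cite{Xu} with $e_0>0$ and $b(t)\le B$. A contributor of cost $c$ who is certainly alone exerts at most $(\sqrt{Be_0/c}-e_0)_+$. Put $z=\sqrt{e_0/B}$. The fraction of $B/c$ obtained is at most $z(1-z)_+$ at $c=1$, and at most $z\sqrt h\,(1-z\sqrt h)_+$ at $c=h$. The smaller of the two is largest at $z=1/(1+\sqrt h)$, where it equals $\sqrt h/(1+\sqrt h)^2$.

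\begin{table}[h]
\centering
\caption{Guaranteed fraction of $B/c$ for costs in $[1,h]$}
\begin{tabular}{l|ccccc}
$h$ & 1 & 2 & 4 & 10 & 100\\ \hline
Tullock (upper bound) & .250 & .243 & .222 & .183 & .083\\
$\C_h$ (optimal) & .500 & .444 & .333 & .255 & .161
\end{tabular}
\end{table}

The Tullock bound decays as $h^{-1/2}$, while the optimal guarantee decays as $1/\ln h$. Both rows assume a hard budget and no prior. They are not comparable with the efficiencies simulated in \cite{Xu}, where the distribution is known and the budget holds in expectation.

\section{Related Work}

\textbf{Contest based approach.} The closest work is \cite{Xu}, from which we take the joining time model, the weighted objective, and the closed and open systems. It builds on \cite{Yang,Luo}. Myerson and W\"arneryd \cite{MW} study contests with a random population, and Hinnosaar \cite{Hinnosaar} studies disclosure in sequential contests. Chawla, Hartline and Sivan \cite{CHS} give a prior-independent approximation for a fixed number of contestants with i.i.d.\ regular abilities. We know of no earlier characterization of effort guarantees under unknown arrivals.

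\textbf{Auction and contract based approach.} Online budgeted mechanisms for crowdsensing learn thresholds from early users \cite{Zhao,Sun}. Baek, Chen and Choi \cite{Baek} model tasks that lose value over time. Sequential and online contracts are studied in \cite{Feldman,Dutting}. Our requester makes no individual offers and need not disclose the remaining budget. The factor $1+\ln h$ is familiar from online knapsack problems \cite{Zhou} and robust pricing \cite{Eren}. The converses in Theorems \ref{th:corr} and \ref{th:open} adapt the pricing argument, and the logarithmic loss in Theorem \ref{th:corr} parallels selling under a moment constraint \cite{Carrasco}. Theorem \ref{th:half}(b) uses the threshold decomposition from prophet inequalities \cite{SC}.

\textbf{Incremental and robust rules.} Paying increments in order is an established device. It appears in incremental cost sharing \cite{Moulin} and in market scoring rules \cite{Hanson}. Work on online cooperative games studies sharing rules that encourage early arrival when the value function is fixed \cite{Ge,Aziz}. Our worst-case viewpoint follows robust contract and auction design \cite{Carroll,BD}. In particular, \cite{BD} also obtains guarantees across information structures from local optimality conditions.

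\section{Conclusion}

With independent arrivals and arbitrary non-anticipating background contributions, a budget $B$ guarantees exactly the curves that lie below a convex nonincreasing function of area at most $B$. Declining piece rates attain all of them, so clock times, ranks and later efforts add nothing to the guarantee. With unit costs, one such rule earns half of the full-information optimum for every time weight. The exact ratio without background remains open. For online contests it lies in $[1/2,\,1/(1+\ln2)]$.

\section*{Appendix: Proofs and Derivations}

\subsection*{A. Proof of Lemma \ref{le:br} and Two Tools}

By monotone convergence, the right derivative of the expected payoff at $e$ is $\E[\rho(S+e)]-c$. It is nonpositive at a maximum, which gives the first claim. If $\E[S]<\infty$, Jensen's inequality gives $\rho(\E[S]+e)\le c$, and \eqref{eq:inverse} gives the second claim. Otherwise the second claim is trivial. \done

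With a capacity $\kappa$, the same argument applies whenever $e<\kappa$. Hence
\begin{equation}\label{eq:cap}
e\ge\min\{\kappa,\ (G(c)-\E[S])_+\}.
\end{equation}

\emph{Reduction to deadlines.} Let $a_i\ge0$ be random amounts with $m(\tau)\ge\E[\sum_{t_i\le\tau}a_i]$ for all finite $\tau$. Then $\E[\U]\ge\E[\sum_iw(t_i)a_i]$. Indeed, monotone limits extend the hypothesis to all initial intervals of $[0,\infty)$. Each set $\{t:w(t)>y\}$ is such an interval, and we integrate over $y>0$. It therefore suffices to bound $m(\tau)$ from below, and we may assume that it is finite.

\begin{lemma}\label{le:comp}\emph{(Comparison)}
Let $m$ and $M$ be distribution functions of finite measures on $[0,\tau]$. If $dm\ge dM$ on the set $\{t:m(t)<M(t)\}$, then $m(\tau)\ge M(\tau)$.
\end{lemma}

\noindent\textbf{Proof:} Let $f=M-m$ and suppose $f(\tau)>0$. Let $J$ be the largest interval ending at $\tau$ on which $f>0$. Then $df(J)\le0$. If $J=(s,\tau]$, maximality gives $f(s)\le0$. If $J=[s,\tau]$, maximality gives $f(s^-)\le0$, where $f(0^-)=0$. In either case $f(\tau)\le0$, a contradiction. \done

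\subsection*{B. Proof of Theorem \ref{th:suff}}

Put $x=G(c)$ and $M(t)=x\,\Prb(T_1\le t)$. It suffices to show that $m\ge M$.

Consider the closed system. Since $G$ is nonincreasing, Lemma \ref{le:br} gives $\E[S(t_i)\mid t_i]\ge x$ on $\{t_i<\infty\}$ for every regular $i$. On $\{t_i<t\}$ we have $S(t^-)\ge S(t_i)$. Thus $\E[(x-S(t^-))\mathbf 1\{t_i<t\}]\le0$, and so
\[
\E[(x-S(t^-))\mathbf 1\{t_i\ge t\}]\ge x-m(t^-).
\]
Lemma \ref{le:br} and Assumption \ref{as:na} now give
\[
\E[e_i\mid t_i=t]\ge x-\E[S(t^-)\mid t_i\ge t]\ge\frac{x-m(t^-)}{\Prb(t_i\ge t)} .
\]
Let $H(dt)=\sum_iF_i(dt)/\Prb(t_i\ge t)$. All efforts are nonnegative, so summing over $i$ yields the first relation in
\begin{equation}\label{eq:hazard}
dm\ge(x-m(t^-))_+\,dH,\qquad dM=(x-M(t^-))\,dH .
\end{equation}
The joining times are independent and distinct, so no two $F_i$ share a finite atom. The law of $T_1$ on $[0,\infty)$ is therefore $\sum_iF_i(dt)\prod_{j\ne i}\Prb(t_j\ge t)$, which gives the second relation.

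In the open system, \eqref{eq:hazard} holds with $H(dt)=\lambda(t)dt$, directly by Lemma \ref{le:br} and Assumption \ref{as:na}.

In both systems, $a=H(\{t\})$ lies in $[0,1]$, and
\begin{align*}
m(t)&\ge(1-a)m(t^-)+ax,\\
M(t)&=(1-a)M(t^-)+ax .
\end{align*}
Hence $m(t)<M(t)$ forces $m(t^-)<M(t^-)$. By \eqref{eq:hazard}, $dm\ge dM$ on $\{m<M\}$, and Lemma \ref{le:comp} completes the proof. \done

\subsection*{C. Proof of Theorem \ref{th:main}}

Theorem \ref{th:suff} shows that (ii) implies (iii), and (iii) clearly implies (i). To show that (i) implies (ii), we use the following form of the minimax theorem \cite{Fan}. Let $X$ be a compact convex set in a Hausdorff topological vector space, and let $Y$ be a convex set. If $f:X\times Y\to\mathbb R$ is affine in each variable and upper semicontinuous in the first, then $\max_X\inf_Yf=\inf_Y\max_Xf$.

Let a contest guarantee $g$. Fix $0<\eta<\sqrt B$ and put $I=[\eta,B/\eta]$.

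\emph{Step 1: the price implicit in the contest.} Fix a time $t$. For a finite profile $\omega$ with no contribution at $t$, let $S(\omega)$ be its total effort before $t$. Let $r_t(e,\omega)$ be the reward of an additional contribution $(t,e)$. For $s\ge0$, let $Y_t(s)$ be the set of finitely supported laws $\mu$ of $\omega$ with $\E_\mu[S]\le s$. This set is convex and contains the point mass on the empty profile. Define
\begin{equation}\label{eq:price}
p_t(s)=\inf_{\mu\in Y_t(s)}\ \max_{e\in I}\ \frac{\E_\mu[r_t(e,\omega)]}{e}.
\end{equation}
The function $p_t$ is nonincreasing, with values in $[0,B/\eta]$. It is also convex. Indeed, mixing laws from $Y_t(s)$ and $Y_t(s')$ with weights $\theta$ and $1-\theta$ gives a law in $Y_t(\theta s+(1-\theta)s')$, and the maximum in \eqref{eq:price} is convex in $\mu$.

We claim that
\begin{equation}\label{eq:lower}
p_t(s)\ge c\quad\text{if } c\ge\eta \text{ and } 0\le s\le g(c)-\eta .
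\end{equation}
Take $\mu\in Y_t(s)$ as the law of the background. Let a single regular contributor of cost $c$ join at time $t$ with certainty, without observing $\omega$. Assumption \ref{as:na} holds, and he has a best response $e$ by upper semicontinuity. The guarantee for $w=\mathbf 1_{[0,t]}$ gives $s+e\ge g(c)$, so $e\ge\eta$. His payoff is nonnegative, so $ce\le\E_\mu[r_t(e,\omega)]\le B$. Thus $e\in I$, and his reward per unit is at least $c$. This proves \eqref{eq:lower}.

\emph{Step 2: a random effort that secures this price.} Let $X$ be the weakly compact set of probability measures on $I$. The function
\[
f(\pi,\mu)=\int_I\frac{\E_\mu[r_t(e,\omega)]}{e}\,\pi(de)
\]
is affine in each variable. It is upper semicontinuous in $\pi$, because the integrand is bounded and upper semicontinuous. By the minimax theorem, some $\pi$ satisfies $f(\pi,\mu)\ge p_t(s)$ for all $\mu\in Y_t(s)$.

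This inequality extends to every law $\mu$ with $\E_\mu[S]\le s$. To see this, consider the random vector $(f(\pi,\delta_\omega),S(\omega))$ in $\mathbb R^2$, where $\delta_\omega$ is the point mass at $\omega$. Its mean lies in the convex hull of its range. Some finitely supported law therefore gives the same mean.

Let $\sigma_{t,s}$ be the probability measure proportional to $\pi(de)/e$. If $e$ has law $\sigma_{t,s}$ and is independent of $\omega$, and $\E[S(\omega)]\le s$, then
\begin{equation}\label{eq:secure}
\E[r_t(e,\omega)]\ge p_t(s)\,\E[e].
\end{equation}

\emph{Step 3: collecting the prices in one profile.} Take any times $t_1<\dots<t_K$. Starting from $s_1=0$, let $e_j$ have law $\sigma_{t_j,s_j}$ and put $s_{j+1}=s_j+\E[e_j]$. The $s_j$ are deterministic, so we can draw the $e_j$ independently.

In the profile $\{(t_j,e_j)\}_{j\le K}$, the effort before $t_j$ has mean $s_j$. Hence \eqref{eq:secure} applies to every $j$. The budget constraint, monotonicity of the $p_{t_j}$, and $s_{K+1}\ge K\eta$ give
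\begin{equation}\label{eq:collect}
B\ge\sum_{j=1}^Kp_{t_j}(s_j)(s_{j+1}-s_j)\ge\int_0^{K\eta}\min_{j\le K}p_{t_j}(s)\,ds .
\end{equation}

\emph{Step 4: removing $t$ and $\eta$.} By Helly's selection theorem, there is a sequence of distinct times along which $p_t$ converges pointwise. The limit $p^\eta$ is convex and nonincreasing, and it satisfies \eqref{eq:lower}. Apply \eqref{eq:collect} to terms $n+1,\dots,n+K$ of this sequence, sorted by time. Let $n\to\infty$ using bounded convergence, and then let $K\to\infty$. We obtain $\int_0^\infty p^\eta\le B$, and in particular $p^\eta(s)\le B/s$.

By Helly's theorem again, $p^\eta$ converges pointwise on $(0,\infty)$ along some sequence $\eta\to0$. The limit $\rho$ is convex and nonincreasing, and $\int\rho\le B$ by Fatou's lemma. By \eqref{eq:lower}, $\rho(s)\ge c$ whenever $0<s<g(c)$. Its inverse schedule therefore satisfies $G\ge g$, which is (ii).

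\emph{Rational backgrounds.} Let the contest be online. Restrict \eqref{eq:price} to profiles that end before $t$ and are generated by fully informed best-responding users with linear costs. A mixture of such profiles is a rational background. Step 1 remains valid with a constant weight, since nobody joins after $t$.

We replace Steps 2 and 3 as follows. Fix $\varepsilon>0$ and times $t_1<\dots<t_K$ with $K>B/(\varepsilon\eta)$. Build a profile in time order, and let $s_j$ be its total before $t_j$. Stop if $p_{t_j}(s_j)\le\varepsilon$. Otherwise add a best-responding user at $t_j$ with cost $c_j=p_{t_j}(s_j)-\varepsilon$.

By \eqref{eq:price}, applied to the point mass on the current profile, this user can obtain payoff at least $\varepsilon\eta$. His reward is therefore at least $c_j(s_{j+1}-s_j)+\varepsilon\eta$. The budget forces the construction to stop at some $j\le K$, and
\[
B\ge\sum_{l<j}c_l(s_{l+1}-s_l)\ge\int_0^\infty\Big(\min_{l\le K}p_{t_l}(s)-\varepsilon\Big)_+ds ,
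\]
because the integrand vanishes beyond $s_j$. Choose the times as in Step 4. Fatou's lemma gives $\int(p^\eta-\varepsilon)_+\le B$. Let $\varepsilon\to0$ and finish as before. \done

\subsection*{D. Proof of Theorem \ref{th:range}}

By Theorem \ref{th:main} and scaling, we must minimize the area of a nonnegative convex nonincreasing $\Gamma$ with $\Gamma(c)\ge1/c$ on $[1,h]$.

The curve $\Gamma_h$ is continuous, and its slopes are nonpositive and nondecreasing. On $[1,h]$, it either equals $1/c$ or is linear between two points where it is at least $1/c$. It is therefore feasible. Integration gives area $A(h)$.

For the lower bound, we use the midpoint inequality $\int_a^b\Gamma\ge(b-a)\Gamma(\frac{a+b}2)$ for convex functions.

If $h\le3$, apply it to the two halves of $[0,1+h]$. Their midpoints have sum $1+h$ and enclose $[1,h]$. By convexity, the area is at least $\frac{1+h}2(\Gamma(1)+\Gamma(h))\ge(1+h)^2/(2h)$.

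If $3\le h\le4$, apply it to $[0,2]$ and $[2,2h-2]$. The area is at least $2+(2h-4)/h$.

If $h\ge4$, apply it to $[0,2]$ and $[h/2,3h/2]$, and use $\Gamma(c)\ge1/c$ between them. The area is at least $2+1+\ln(h/4)$. \done

\subsection*{E. Proof of Theorem \ref{th:bne}}

The schedule of $\C_h$ is $L$-Lipschitz for some $L$ and vanishes from some finite $\bar s$ onwards. Ignore capacities at first. Let $e>e'$ be best responses of cost $c\ge1$ to earlier totals $S$ and $S'$.

The function $\psi(y)=\E[\rho(S+y)]$ is convex, with $\psi(e)=c$ and $\psi(\bar s)=0$. Hence $\psi(e')\ge c+(e-e')c/\bar s$. Lemma \ref{le:br} for $e'$ gives $\psi(e')\le c+L\,\E|S-S'|$. With $C=L\bar s$, we obtain
\begin{equation}\label{eq:lip}
|e-e'|\le C\,\E|S-S'| .
\end{equation}
In particular, best responses are unique. The payoff is concave, so a capacity simply truncates the best response, and \eqref{eq:lip} still holds.

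Let $n(t)$ be the expected number of arrivals strictly before $t$. On measurable strategy profiles with values in $[0,\bar s]$, use the complete metric given by the supremum of $\exp(-2Cn(t))\,|e_i-e_i'|$ over contributors and types. If two profiles are at distance $d$, the earlier totals they generate for an arrival at $t$ satisfy
\[
\E|S-S'|\le d\int_{[0,t)}\exp(2Cn(u))\,n(du)\le\frac{d\exp(2Cn(t))}{2C} .
\]
By \eqref{eq:lip}, the best response map is a contraction with factor $1/2$. Its fixed point is the unique equilibrium up to null sets.

The others' types are independent of a contributor's own type, and their total effort before $t$ is nondecreasing in $t$. His expected marginal reward is therefore nonincreasing in $t$, and so is his effort. \done

\subsection*{F. Proof of Theorem \ref{th:half}}

\emph{(a)} Put $x=B/2$, $K(t)=\sum_{t_j\le t}\kappa_j$ and $M(t)=\E[\min\{x,K(t)\}]$. A feasible purchase in \eqref{eq:opt} obtains at most $\min\{B,K(t)\}$ by time $t$, and this has mean at most $2M(t)$. It suffices to prove $m\ge M$.

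In the closed system, let $m_{-i}$ and $K_{-i}$ omit contributor $i$, and put
\[
D_i(t)=(x-m_{-i}(t))_+,\quad \Delta_i(t)=\E[(x-K_{-i}(t))_+].
\]
Almost surely, a finite $t_i$ is not an atom of another contributor's law. So \eqref{eq:cap} gives $e_i\ge\min\{\kappa_i,D_i(t_i)\}$.

The arrival of $i$ raises $\min\{x,K\}$ by $\min\{\kappa_i,(x-K_{-i}(t_i))_+\}$. By Jensen's inequality, the mean of this increment given his type is at most $\min\{\kappa_i,\Delta_i(t_i)\}$. Thus $dm\ge dM$ on the set of times where $D_i\ge\Delta_i$ for all $i$.

We show that this set contains $\{m<M\}$. Suppose $m(t)<M(t)$, so that $D_i(t)=x-m_{-i}(t)$. Let $k$ equal $\kappa_i$ if $t_i\le t$ and $0$ otherwise. The function $\chi(y)=\E[(y-k)_+]$ is convex and nondecreasing. Since $D_i$ is nonincreasing,
\[
x-m(t)\le D_i(t)-\E[\min\{k,D_i(t)\}]=\chi(D_i(t)).
\]
By independence and Jensen's inequality,
\[
x-M(t)=\E[\chi((x-K_{-i}(t))_+)]\ge\chi(\Delta_i(t)).
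\]
Hence $\chi(D_i(t))>\chi(\Delta_i(t))$, so $D_i(t)>\Delta_i(t)$. Lemma \ref{le:comp} gives $m\ge M$.

In the open system, the other contributors seen by an arrival have the law of the whole process. The same increment bounds hold with $D=(x-m)_+$ and $\Delta=x-M$. Clearly $D>\Delta$ on $\{m<M\}$, so Lemma \ref{le:comp} applies again.

\emph{(b)} Fix $\tau$, and write $\bar m=m(\tau)$ and $\alpha=1/A(h)$. By independence, a contributor with $t_i\le\tau$ expects an earlier total of at most $\bar m$. So \eqref{eq:cap} gives
\[
e_i\ge\min\{\kappa_i,(\alpha B/c_i-\bar m)_+\}.
\]
For a feasible purchase $(a_i)$, put $\beta_i=c_ia_i/B$, so that $\sum_i\beta_i\le1$. Then
\[
\alpha a_i\le\beta_i\bar m+\beta_i(\alpha B/c_i-\bar m)_+ .
\]
The last term is at most $\alpha a_i\le\kappa_i$, and at most $(\alpha B/c_i-\bar m)_+$. It is therefore at most $e_i$. Summing over $t_i\le\tau$ and taking expectations gives $\alpha\,\E[\sum_{t_i\le\tau}a_i]\le2\bar m$. The reduction to deadlines proves (b).

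\emph{(c)} Let $x_t(e)$ be the reward at time $t$ when there is no predecessor, and let $u_t=\max_e(x_t(e)-e)\in[0,B]$. Given $\varepsilon>0$, boundedness lets us choose $t_1<t_2$ with $u_{t_2}\le u_{t_1}+\varepsilon$. Let $s$ be an optimal effort at $t_1$. The system with one contributor gives $s\ge\alpha B$.

Now let contributor 1 join at $t_1$ with probability $1-\delta$, and never otherwise. He exerts $s$ and receives $u_{t_1}+s$. Contributor 2 joins at $t_2$ with certainty. When preceded, he receives some $y(e)\le B-u_{t_1}-s$. His optimal payoff is
\[
V(\delta)=\max_e\{\delta x_{t_2}(e)+(1-\delta)y(e)-e\}.
\]
This function is nonnegative, convex and Lipschitz. At a point of differentiability, a maximizer $e$ satisfies $V'(\delta)=x_{t_2}(e)-y(e)$. The hypothesis gives $(1-\delta)s+e\ge\alpha B$. Therefore
\[
\delta V'(\delta)-V(\delta)=e-y(e)\ge\delta s-(B-\alpha B-u_{t_1}).
\]
Divide by $\delta^2$ and integrate over $[1/2,1]$:
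\[
V(1)-2V(1/2)\ge s\ln2-B+\alpha B+u_{t_1}.
\]
The left side is at most $u_{t_2}\le u_{t_1}+\varepsilon$. Thus $\alpha B(1+\ln2)\le B+\varepsilon$, and we let $\varepsilon\to0$. \done

\subsection*{G. Proof of Theorem \ref{th:corr}}

\emph{Lower bound.} Let $\delta_i$ be contributor $i$'s posterior probability of being first. If $\delta_i\ge1/h$, Lemma \ref{le:br} gives $\delta_i\rho(e_i)\le1$, so $e_i\ge G(1/\delta_i)\ge B\delta_i/A(h)$. In all cases,
\[
e_i\ge B(\delta_i-1/h)/A(h).
\]
Multiply by $w(t_i)$, sum, and take expectations. We have $\E[\sum_iw(t_i)\delta_i]=\E[w(T_1)]$ and $\sum_iw(t_i)\le Nw(T_1)$. Hence $\E[\U]\ge(1-N/h)\OPT/A(h)$.

\emph{Upper bound.} Take $w=1$ at all finite times. For $z\ge1$, put $q=1/(N+z-1)$ and consider the following system. Contributor $i$ can join only at time $i$. For each $i$, he alone joins with probability $q$. With the remaining probability $(z-1)q$, everyone joins. A contributor observes only his own arrival. Here $\OPT=B$.

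Let $x_i(e)$ be the reward of $i$ when alone, and put
\[
u(z)=\frac1N\sum_i\max_e(x_i(e)-ze)\in[0,B].
\]
Fix an equilibrium, and let $y_i$ be the expected reward of $i$ when everyone joins. His expected payoff on joining, multiplied by $z$, is $\E[x_i(e_i)]+(z-1)y_i-z\E[e_i]$. Rewards are nonnegative, so this is at least $\max_e(x_i(e)-ze)$.

Let $\bar x$ and $\bar e$ be the averages over $i$ of $\E[x_i(e_i)]$ and $\E[e_i]$. Since $\sum_iy_i\le B$,
\[
\bar x-z\bar e\ge u(z)-zB/N .
\]
The expected total effort is $Nzq\bar e\le z\bar e$. If the equilibrium yields at least $\alpha B$, then for every $\gamma>1$,
\[
u(z/\gamma)\ge\bar x-z\bar e/\gamma\ge u(z)+(1-1/\gamma)\alpha B-zB/N .
\]
Suppose such an equilibrium exists for each $z=\gamma,\dots,\gamma^J$, where $J=\lfloor\log_\gamma(N/\ln N)\rfloor$. Summing gives
\[
1\ge J(1-1/\gamma)\alpha-\frac{\gamma}{(\gamma-1)\ln N}.
\]
The choice $\gamma=1+(\ln N)^{-1/2}$ yields $\alpha\le(1+o(1))/\ln N$. \done

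\subsection*{H. Proof of Theorem \ref{th:open}}

\emph{Lower bound.} Let $\Lambda(t)=\int_0^t\lambda$ and $\phi(y)=\E[(G(c)-y)_+]$, where $c$ is a random cost. The function $\phi$ is nonincreasing and Lipschitz. Let $v$ solve $v'=\phi(v)$ with $v(0)=0$.

By Lemma \ref{le:br} and Assumption \ref{as:na}, an arrival of cost $c$ at time $t$ has expected effort at least $(G(c)-m(t^-))_+$. So $dm\ge\phi(m(t^-))\,d\Lambda$. Lemma \ref{le:comp} with $M=v\circ\Lambda$ gives $m(\tau)\ge v(\Lambda(\tau))$.

Suppose the informed requester spends the fraction $\beta_i$ of his budget on contributor $i$, and has the fraction $b(t)$ left at time $t$. On $[0,\tau]$, consider
\[
Z(t)=\sum_{t_i\le t}\beta_iG(c_i)+b(t)\,v(\Lambda(\tau)-\Lambda(t)).
\]
Write $v_t=v(\Lambda(\tau)-\Lambda(t))$. An arrival at $t$ raises $Z$ by at most $b(t^-)(G(c_i)-v_t)_+$. These bounds have compensator $b(t^-)\phi(v_t)\lambda(t)dt$, which equals the decrease of $Z$ between arrivals. Hence
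\[
\E\Big[\sum_{t_i\le\tau}\beta_iG(c_i)\Big]=\E[Z(\tau)]\le v(\Lambda(\tau))\le m(\tau).
\]
The effort he buys from $i$ is $\beta_iB/c_i\le A(h)\beta_iG(c_i)$. The reduction to deadlines proves the claim.

\emph{Upper bound.} Let $x_t(e)$ be the reward of a lone contributor at time $t$, and put
\[
u(c)=\int_0^1\sup_e(x_t(e)-ce)\,dt\in[0,B],\qquad c\ge0 .
\]
Take a constant rate $\lambda$ on $[0,1]$, unit weight, and a common cost $c\in[1,h]$. Then $\OPT_{\rm on}=(1-\exp(-\lambda))B/c$.

Each contributor is alone with probability at least $1-\lambda$. His equilibrium effort therefore maximizes $x_t(e)-ce$ to within $2\lambda B$. If $\bar e$ is the mean effort per arrival, then for $0\le c'<c$,
\[
u(c')\ge u(c)+(c-c')\bar e-2\lambda B .
\]
By hypothesis, some equilibrium has $\lambda\bar e\ge\alpha(1-\exp(-\lambda))B/c$. Letting $\lambda\to0$ gives $u(c')-u(c)\ge\alpha B(c-c')/c$. Apply this to $(c',c)=(0,1)$ and along increasingly fine partitions of $[1,h]$. Summing yields $B\ge u(0)-u(h)\ge\alpha B(1+\ln h)$. \done

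\end{document}
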